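# A Short Proof of Convergence for Differentially Private *QD*-Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the DP-*QD*-Learning algorithm of Qiao, Zhang, Zhang, Xiao and Chen, networked agents with private rewards exchange Q-values masked by decaying Laplace noise. Their main result is that the agents reach consensus in mean square and that their average converges in mean to the optimal Q-function. We give a short, self-contained proof of a stronger statement: every agent converges to the optimal Q-function, almost surely and in mean square. Once the tail of the noise series is added to the error, the network average and the disagreement become coordinates of a single asynchronous max-norm contraction. One elementary lemma then gives boundedness, consensus and optimality together.**

***Index Terms*—Multi-agent Reinforcement Learning, Differential Privacy, Stochastic Approximation**

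## I. Introduction

In networked multi-agent reinforcement learning (MARL), agents try to maximize their average reward, although each sees only its own reward and talks only to its neighbors. *QD*-learning [2] solves the tabular problem by adding a consensus term to Q-learning. Its messages reveal the agents' Q-values, so Qiao *et al.* [1] proposed DP-*QD*-Learning, which masks them with Laplace noise to obtain differential privacy (DP).

The main result of [1], stated there as Theorems V.1–V.3, is that learning survives this noise. The proof compares the iterates with two auxiliary processes and ends with an argument by contradiction. It also draws on the boundedness lemma and the consensus lemma of [2]. These stages depend on one another: the noise is controlled through a bound on the iterates, and the average is controlled through consensus.

We remove these dependencies. Our contributions are as follows.

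1) We replace the separate proofs of boundedness, consensus and optimality by one application of a deterministic lemma. The lemma lets each coordinate have its own step size, so the two time scales of the algorithm need no separate theory. No result of [1] or [2], and no stochastic approximation theorem, is used.
2) We obtain almost sure and mean square convergence of every agent. This contains Theorems V.1–V.3 of [1] and gives exact limiting accuracy. Second moments of the rewards suffice, and the two gain exponents may be arbitrarily close.

Two points in [1] need interpretation. The exponents in its equation (3) are interchanged, and its accuracy theorem must be read as a statement about the limit. Section VIII shows that the alternative readings are false.

*Notation:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\mathbf 1\in\mathbb R^N$ is the all-ones vector. For $v\in\mathbb R^N$, put $\bar v=\frac1N\sum_i v^i$ and $v^\perp=v-\bar v\mathbf 1$. For real $z$, put $z_+=\max(z,0)$.

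## II. Related Works

### A. Networked MARL and Q-Learning

The closest work besides [1] is that of Kar, Moura and Poor [2]. They prove almost sure convergence without privacy noise by developing estimates for mixed time-scale recursions and then treating boundedness, consensus and the average in turn. Their graphs are i.i.d. and need only be connected on average, a setting that neither the theorems of [1] nor ours cover. The recent resilient algorithm of [3] is analyzed by reduction to [2]. Lim and Lee [4] give finite-time bounds for a different, single-step-size algorithm, again treating consensus and optimality separately.

Several of our tools come from the single-agent theory.

- Evaluating the sampling noise at the fixed point, rather than at the iterate, appears in Szepesvári and Littman [5] and Wainwright [6].
- Reducing convergence to a deterministic problem driven by a convergent noise series is classical [7]. See [8], [9] for recent uses.
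- Lemma 1 is a version of the shrinking-box argument for asynchronous contractions [10].

Splitting a vector into its average and its disagreement is also standard. What we add is to treat these two parts as coordinates of the same contraction, which we have not seen done for *QD*-learning.

### B. Differential Privacy

The Laplace mechanism is due to Dwork *et al.* [11]. Nozari, Tallapragada and Cortés [12] study average consensus with decaying Laplace noise. We use their notion of accuracy. Like them, we pass from almost sure to mean square convergence by domination.

## III. Preliminaries

### A. Networked Markov Decision Process

There are $N\ge2$ agents, a finite set $\mathcal X=\mathcal S\times\mathcal A$ of state-action pairs, a transition kernel $P$, and a discount factor $\gamma\in(0,1)$. As in the recursions (2) and (7) of [1], all agents update the same pair $x_t=(s_t,a_t)$ at time $t$. Agent $i$ receives the reward $r^i_t$. The vector of mean rewards at $x$ is $\mu(x)\in\mathbb R^N$.

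At time $t$, the agents communicate over a simple undirected graph with adjacency matrix $A_t$, Laplacian $L_t$ and neighborhoods $\mathcal N_i(t)$. The graph may be random.

The optimal Q-function is the unique solution of the Bellman equation
$$
Q^*(x)=\bar\mu(x)+\gamma\sum_{s'}P(s'|x)V^*(s'),\qquad V^*(s)=\max_aQ^*(s,a). \tag{1}
$$

### B. Differential Privacy and Accuracy

**Definition 1** ([11]). *Two vectors are $\delta$-adjacent if they differ in at most one coordinate, and there by at most $\delta$. A mechanism $\mathcal M$ is $\epsilon$-differentially private if $\mathbb P(\mathcal M(v)\in O)\le e^\epsilon\,\mathbb P(\mathcal M(w)\in O)$ for all $\delta$-adjacent $v,w$ and all Borel sets $O$.*

**Definition 2** (after [12, Def. 3.2]). *A random sequence is $(p,r)$-accurate for a number $z^*$ if it converges almost surely to a limit $z$ with $\mathbb Ez=z^*$ and $\mathbb P(|z-z^*|\le r)\ge1-p$.*

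## IV. Differentially Private *QD*-Learning

**Assumption IV.1.** *There is a filtration $(\mathcal F_t)$ such that $x_t$ is $\mathcal F_t$-measurable, $r_t$ is $\mathcal F_{t+1}$-measurable, and*
$$
\mathbb P(s_{t+1}=s'\mid\mathcal F_t)=P(s'|x_t),\qquad \mathbb E[r_t\mid\mathcal F_t]=\mu(x_t).
$$
*Almost surely, every pair is visited infinitely often.*

**Assumption IV.2.** *There is a constant $K$ with $\mathbb E[\|r_t\|^2\mid\mathcal F_t]\le K$ for all $t$.*

**Assumption IV.3.** *The graph is connected at every time $t>0$.*

These assumptions hold in the model of [1]. There, infinite visitation is imposed after equation (3), and the one-stage reward distributions have moments of order $2+\varepsilon_1$.

**Proposition IV.4.** *We have $\|L_t\|\le N$ for all $t$. There is $\lambda\in(0,N]$, depending only on $N$, such that for $t>0$ and $0\le\beta\le1/N$, the norm of $I-\beta L_t$ on the subspace orthogonal to $\mathbf 1$ is at most $1-\lambda\beta$.*

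*Proof.* The form $v^TL_tv$ is the sum of $(v^i-v^j)^2$ over the edges, so it is at most $\sum_{i<j}(v^i-v^j)^2=N\|v^\perp\|^2$. For a connected graph, it vanishes only on multiples of $\mathbf 1$. There are finitely many connected graphs on $N$ vertices, so their Laplacian eigenvalues on the subspace lie in a common interval $[\lambda,N]$ with $\lambda>0$. □

Let $k_t$ be the number of visits to $x_t$ before time $t$. The gains are
$$
\alpha_t=\frac{c_1}{(k_t+1)^{\tau_1}},\qquad \beta_t=\frac{c_2}{(k_t+1)^{\tau_2}}, \tag{2}
$$
where $c_1,c_2>0$, $\frac12<\tau_1\le1$ and $0<\tau_2<\tau_1$.

Agent $j$ sends $\hat Q^j_t=Q^j_t(x_t)+\eta^j_t$. The variables $\eta^j_t\sim\mathrm{Lap}(0,\sigma_jq_j^t)$ are independent, with $\sigma_j>0$ and $q_j\in(0,1)$. Starting from arbitrary deterministic tables, agent $i$ sets
$$
\begin{aligned}
Q^i_{t+1}(x_t)={}&Q^i_t(x_t)-\beta_t\sum_{j\in\mathcal N_i(t)}\big(Q^i_t(x_t)-\hat Q^j_t\big)\\
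&+\alpha_t\big(r^i_t+\gamma\max_aQ^i_t(s_{t+1},a)-Q^i_t(x_t)\big)
\end{aligned} \tag{3}
$$
and leaves its other entries unchanged.

**Remark 1.** *The exponents in (2) are placed as in [2]. This gives $\beta_t/\alpha_t\to\infty$, as Remark 1 of [1] requires. Both papers impose $\tau_2<\tau_1-1/(2+\varepsilon_1)$, which we do not need.*

## V. Theoretical Results

### A. Convergence Analysis

Define the errors
$$
e_t(x)=Q_t(x)-Q^*(x)\mathbf 1\in\mathbb R^N,\qquad \Delta_t=\max_{i,x}|e^i_t(x)|,
$$
and put
$$
\begin{aligned}
g^i_t&=\gamma\big(\max_aQ^i_t(s_{t+1},a)-V^*(s_{t+1})\big),\\
\xi_t&=r_t-\mu(x_t)+\gamma\Big(V^*(s_{t+1})-\sum_{s'}P(s'|x_t)V^*(s')\Big)\mathbf 1 .
\end{aligned}
$$
On every sample path, $|g^i_t|\le\gamma\Delta_t$. The noise $\xi_t$ does not involve the iterates. By Assumptions IV.1 and IV.2, $\mathbb E[\xi_t|\mathcal F_t]=0$ and $\mathbb E[\|\xi_t\|^2|\mathcal F_t]\le K'$ for a constant $K'$.

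By (1) and $L_t\mathbf 1=0$, the update (3) reads
$$
e_{t+1}=e_t-\beta_tL_te_t+\alpha_t(\mu^\perp+g_t-e_t)+\alpha_t\xi_t+\beta_tA_t\eta_t. \tag{4}
$$
In (4) and the recursions below, every table is evaluated at the visited pair $x_t$.

**Theorem V.1 (Convergence of every agent).** *Under Assumptions IV.1–IV.3, $\Delta_t\to0$ almost surely, $\mathbb E\sup_t\Delta_t^2<\infty$, and $\mathbb E\Delta_t^2\to0$.*

*Proof.* We use the following deterministic lemma, proved in Section VII.

**Lemma 1.** *Let $y_t(j)\ge0$, with $j$ in a finite set, and put $Y_t=\max_jy_t(j)$. Let $0<\kappa<1$, $M\ge1$ and $0\le h_t\to0$, and let $B$ be a finite set of times. Suppose that $Y_{t+1}\le M\max(Y_t,h_t)$ for $t\in B$, and that*
$$
y_{t+1}(j)\le(1-\theta_t(j))\,y_t(j)+\theta_t(j)(\kappa Y_t+h_t)\qquad(t\notin B), \tag{5}
$$
*where $\theta_t(j)\in[0,1]$ and $\sum_{t\notin B}\theta_t(j)=\infty$ for each $j$. Then $Y_t\to0$ and*
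$$
\sup_tY_t\le M^{|B|}\max\Big(Y_0,\frac{\sup_th_t}{1-\kappa}\Big). \tag{6}
$$

*Step 1: Absorb the noise.* Define the tails
$$
R_t(x)=\sum_{n\ge t:\ x_n=x}(\alpha_n\xi_n+\beta_nA_n\eta_n),\qquad \rho_t=\max_x\|R_t(x)\|.
$$
A series of martingale differences with summable second moments converges almost surely, and the supremum of the norms of its partial sums is in $L^2$. This is the $L^2$ convergence theorem together with Doob's inequality [13]. It applies to the terms $\mathbb I\{x_n=x\}\alpha_n\xi_n$, because $\mathbb I\{x_n=x\}\alpha_n$ is $\mathcal F_n$-measurable and the second moments sum to at most $K'c_1^2\sum_{k\ge1}k^{-2\tau_1}<\infty$.

The privacy terms satisfy $\|\beta_nA_n\eta_n\|\le c_2N\|\eta_n\|$. The $L^2$ norms of the $\eta_n$ decay geometrically, so $\sum_n\|\eta_n\|\in L^2$. Hence the tails are well defined, and
$$
\rho_t\to0\ \text{ a.s.},\qquad \mathbb E\sup_t\rho_t^2<\infty. \tag{7}
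$$

Put $u_t=e_t+R_t$. At time $t$, this table changes only at $x_t$, where the noise in (4) cancels:
$$
u_{t+1}=u_t-\beta_tL_te_t+\alpha_t(\mu^\perp+g_t-e_t). \tag{8}
$$

*Step 2: Bound the average and the disagreement.* Consider the $2|\mathcal X|$ numbers
$$
m_t(x)=|\bar u_t(x)|,\qquad d_t(x)=\frac{\|u_t^\perp(x)\|}{1-\gamma},
$$
and let $Y_t$ be the largest of them. Since $e_t=\bar u_t\mathbf 1+u_t^\perp-R_t$ at every pair,
$$
\Delta_t\le(2-\gamma)Y_t+\rho_t. \tag{9}
$$
Thus $|g^i_t|\le\kappa Y_t+\rho_t$, where $\kappa=\gamma(2-\gamma)=1-(1-\gamma)^2<1$.

Write $\omega_t=\alpha_t/\beta_t$, so that $\omega_t\le c_1/c_2$. Substituting $e_t=u_t-R_t$ and taking the two components of (8) gives
$$
\begin{aligned}
\bar u_{t+1}&=(1-\alpha_t)\bar u_t+\alpha_t\big[\bar g_t+\bar R_t\big],\\
u^\perp_{t+1}&=(I-\beta_tL_t)u^\perp_t+\beta_t\big[L_tR_t+\omega_t(\mu+g_t-e_t)^\perp\big].
\end{aligned}
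$$
The first bracket has absolute value at most $\kappa Y_t+2\rho_t$. The second has norm at most
$$
N\rho_t+\omega_t\big(\max_x\|\mu(x)\|+2\sqrt N\Delta_t\big)\le\lambda(1-\gamma)\,C\,(\omega_tY_t+\omega_t+\rho_t),
$$
by (9), for a suitable deterministic constant $C\ge2$.

Put $h_t=C(\omega_t+\rho_t)$, and let $\nu_t$ be the norm of $I-\beta_tL_t$ on the subspace orthogonal to $\mathbf 1$. Then
$$
\begin{aligned}
m_{t+1}&\le|1-\alpha_t|\,m_t+\alpha_t(\kappa Y_t+h_t),\\
d_{t+1}&\le\nu_t\,d_t+\lambda\beta_t(C\omega_tY_t+h_t).
\end{aligned} \tag{10}
$$

*Step 3: Apply the lemma.* Fix a path on which $\rho_t\to0$ and every pair is visited infinitely often. For each $k$, at most $k|\mathcal X|$ times have $k_t<k$. Hence $k_t\to\infty$, so $\omega_t\to0$ and $h_t\to0$.

Choose a deterministic integer $k_*\ge1$ such that $k_t\ge k_*$ implies
$$
\alpha_t\le1,\qquad \beta_t\le1/N,\qquad C\omega_t\le\kappa .
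$$
Let $B=\{t:k_t<k_*\}$. Then $0\in B$ and $|B|\le k_*|\mathcal X|$.

For $t\notin B$, Proposition IV.4 gives $\nu_t\le1-\lambda\beta_t$. So (10) gives (5), with step $\alpha_t$ for $m_t(x_t)$, step $\lambda\beta_t$ for $d_t(x_t)$, and step $0$ for the other coordinates. The steps of each coordinate have infinite sum, because $\tau_2<\tau_1\le1$.

For $t\in B$, we have $\alpha_t\le c_1$, $\beta_t\le c_2$, $\omega_t\le c_1/c_2$ and $\nu_t\le1+Nc_2$. So (10) gives $Y_{t+1}\le M\max(Y_t,h_t)$ for a deterministic $M\ge1$.

Lemma 1 and (9) now show that $\Delta_t\to0$ almost surely. By (7), both $Y_0$ and $\sup_th_t$ are in $L^2$. Since $M^{|B|}$ is at most the constant $M^{k_*|\mathcal X|}$, the bounds (6) and (9) give $\sup_t\Delta_t\in L^2$. Dominated convergence yields $\mathbb E\Delta_t^2\to0$. □

**Corollary V.2 (Theorems V.1–V.3 of [1]).** *For all agents $i,j$ and all pairs $x$,*
$$
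\mathbb E\big[(Q^i_t(x)-Q^j_t(x))^2\big]\to0,\qquad
\mathbb E\big[Q^i_t(x)-\bar Q_t(x)\big]\to0,\qquad
\mathbb E\|\bar Q_t-Q^*\|_\infty\to0 .
$$

*Proof.* The three integrands are bounded in absolute value by $4\Delta_t^2$, $2\Delta_t$ and $\Delta_t$, respectively. □

### B. The $(p,r)$-accuracy Analysis

Theorem V.4 of [1] derives an accuracy radius from Chebyshev's inequality as $t\to\infty$. In the limit, every radius works, including zero.

**Corollary V.3 (Exact accuracy).** *For each $x$, the sequence $\bar Q_t(x)$ is $(p,r)$-accurate for $Q^*(x)$ for all $p\in[0,1]$ and $r\ge0$. Moreover, for $p\in(0,1]$ and every $t$,*
$$
\mathbb P\Big(\|\bar Q_t-Q^*\|_\infty\le\sqrt{\mathbb E\Delta_t^2/p}\Big)\ge1-p,
$$
*and this radius tends to zero.*

*Proof.* By Theorem V.1, the almost sure limit is the constant $Q^*(x)$, and $\mathbb E\Delta_t^2\to0$. The displayed bound is Markov's inequality for $\Delta_t^2$. □

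### C. Privacy Analysis

The privacy statement of [1] does not depend on convergence. We include the standard argument of [11] for completeness.

**Theorem V.4 (Theorem V.5 of [1]).** *The mechanism $v\mapsto v+\eta_t$, which releases $Q_t(x_t)$ at time $t$, is $\epsilon_t$-differentially private with $\epsilon_t=\max_i\delta/(\sigma_iq_i^t)$.*

*Proof.* Let $v,w$ be $\delta$-adjacent and differ in coordinate $i$. At any output $o$, the ratio of the two densities is
$$
\exp\Big(\frac{|o^i-w^i|-|o^i-v^i|}{\sigma_iq_i^t}\Big)\le e^{\epsilon_t}.
$$
Integrating over $O$ gives the claim. □

As in [1], this guarantee concerns a single release and not the whole transcript.

## VI. Conclusion

DP-*QD*-Learning is a perturbed asynchronous contraction with two coordinates for each state-action pair. The average moves with step $\alpha_t$, and the disagreement moves with step $\lambda\beta_t$. The perturbation consists of the ratio $\alpha_t/\beta_t$ and the tail of a convergent noise series, both of which vanish. This gives the convergence theorems of [1] in a stronger form, with no prior bound on the iterates.

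## VII. Proof of Lemma 1

Put $H=\sup_th_t/(1-\kappa)$ and $Z_t=\max(Y_t,H)$, so that $\kappa Y_t+h_t\le Z_t$. For $t\notin B$, (5) gives $Z_{t+1}\le Z_t$. For $t\in B$, we have $Z_{t+1}\le MZ_t$. This proves (6).

Hence $\ell=\limsup_tY_t$ is finite. Fix $c>\kappa\ell$. For all large $t$, we have $t\notin B$ and $\kappa Y_t+h_t\le c$, so (5) gives
$$
(y_{t+1}(j)-c)_+\le(1-\theta_t(j))\,(y_t(j)-c)_+ .
$$
The steps have infinite sum, so $(y_t(j)-c)_+\to0$ for each $j$. There are finitely many $j$, so $\ell\le c$. Letting $c\downarrow\kappa\ell$ gives $\ell\le\kappa\ell$, and therefore $\ell=0$. □

## VIII. Two Readings of the Source Statements

This section is not used in the proofs. Take one state, one action, and two adjacent agents with constant rewards $1$ and $0$. Let $Q_0=0$, $\sigma_i=\sigma$ and $q_i=q$. Then $Q^*=1/(2(1-\gamma))$.

### A. The Gain Exponents

By (3), the mean difference $w_t=\mathbb E[Q^1_t-Q^2_t]$ satisfies
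$$
w_{t+1}-w_t=\alpha_t-\big(2\beta_t+(1-\gamma)\alpha_t\big)w_t .
$$
With the exponents as printed in [1, (3)], we have $\beta_t/\alpha_t\to0$ and $\sum_t\alpha_t=\infty$. If $w_t\to0$, the increments would eventually exceed $\alpha_t/2$, which is impossible. So consensus fails under that reading.

### B. The Accuracy Radius

Now use the gains (2) with $c_1\le1$, and put $\Pi_t=\prod_{n<t}(1-(1-\gamma)\alpha_n)>0$. Averaging (3) gives
$$
\bar Q_t-Q^*=\Pi_t(W_t-Q^*),\qquad W_t=\sum_{n<t}\frac{\beta_n\bar\eta_n}{\Pi_{n+1}} .
$$
We have $\mathbb EW_t=0$. Since $\Pi_{n+1}/\Pi_n\to1$ and $q<1$, the ratio test gives $\operatorname{var}W_t\le c\sigma^2$, with $c$ independent of $t$ and $\sigma$.

The auxiliary process in [1, (17)] is deterministic in this example. The radius in Theorem V.4 of [1], in either its statement or its proof, is therefore at most $\sqrt{2\operatorname{var}(\bar Q_t)/p}$. For $\bar Q_t$ to lie within this distance of $Q^*$, we need
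$$
|W_t|\ge Q^*-\sigma\sqrt{2c/p}.
$$
Fix $p\in(0,1)$. By Chebyshev's inequality, this event has probability $O(\sigma^2)$ as $\sigma\to0$, uniformly in $t$. For small $\sigma$, that radius thus fails at every finite time, because it omits the bias. Corollary V.3 gives both the limiting statement and a valid finite-time radius.
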